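# A FINITE SAMPLE COMPARISON OF THE DELETED AND HOLDOUT ESTIMATES FOR FAMILIES OF LOCAL DISCRIMINATION RULES

Claude

*Autonomous unpublished manuscript*

> A discrimination rule is $k$-local if its decision at a point uses only the $k$ closest of the $n$ observations. Consider any countable family of such rules, each with its own distance. It is shown that the largest error of the deleted estimate over the family is dominated, in the increasing convex order, by $C(\Delta_m^H+1/m)$. Here $\Delta_m^H$ is the largest error made when $m\le n/(8k)$ observations are held out to test the rules built from the rest. The constant $C$ is large but absolute, and the range of $m$ is best possible up to a constant factor. In particular, if the error sets of the rules have Vapnik–Chervonenkis dimension at most $V$ for each fixed data sequence, the deleted estimate is uniformly accurate to order $(kV/n)^{1/2}$. This order is attained whenever $kV\le n$.

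## 1. Introduction.

Let $X$ be an observation with values in a measurable space, let $\theta\in\{1,\dots,M\}$ be its state, and let $Z$ be an independent variable, uniform on $[0,1]$. Write $W=(X,\theta,Z)$ and let $\mu$ be its distribution. The data $D_n=(W_1,\dots,W_n)$ are independent copies of $W$.

A *distance* will mean any measurable real function $\rho(x,y)$. It ranks the data by $\rho(X,X_i)$, with ties broken by $|Z-Z_i|$ and then by index. Following Rogers and Wagner (1978), a rule is *$k$-local* if its decision is a measurable function of $X$, $Z$ and the first $k$ triples in this ranking. We assume $1\le k<n$. A rule given fewer than $k$ triples decides state 1.

For a rule $g$ and $S\subset[n]=\{1,\dots,n\}$, let $\ell_g(w,S)$ be 1 if $g$, supplied with $(W_i)_{i\in S}$, misclassifies $w$, and 0 otherwise. Its probability of error is
$$L_S(g)=\int \ell_g(w,S)\,\mu(dw),$$
and we write $L_n$ for $L_{[n]}$. The *deleted* and *holdout* estimates are
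$$\hat L_n(g)=\frac1n\sum_{i=1}^n\ell_g(W_i,[n]\setminus\{i\}),\qquad H_m(g)=\frac1m\sum_{i>n-m}\ell_g(W_i,[n-m]).$$

Rogers and Wagner proved that $E(\hat L_n-L_n)^2=O(k/n)$ for every $k$-local rule and every distribution. They also noted the use of $\hat L_n$ to choose a rule from a family $G$, the cross-validatory choice of Stone (1974). For that purpose the relevant quantity is
$$\Delta=\sup_{g\in G}|\hat L_n(g)-L_n(g)|,$$
which a mean-square bound for each rule does not control when $G$ is large. Its holdout counterpart is
$$\Delta_m^H=\sup_{g\in G}|H_m(g)-L_{n-m}(g)|.$$
Given the first $n-m$ triples, $\Delta^H_m$ is the supremum of an ordinary empirical process, and a large theory applies to it. Its drawback is that it evaluates rules built from only part of the data.

For a single local rule in $\mathbb R^d$, Devroye and Wagner (1979) obtained exponential bounds for the deleted estimate at the scale $n^{-1/3}$. Celisse and Mary-Huard (2018) gave concentration bounds at the scale $n^{-1/2}$ for the $k$-nearest neighbor rule. In both cases the constants grow with $d$. Bax, Weng and Tian (2019) reached the dimension-free width $((k+\log n)/n)^{1/2}$ for a single rule with a different estimate, formed from several holdout sets by inclusion and exclusion. Foster et al. (2019) treat classes of classifiers that depend on the data. They either assume uniform stability, which nearest neighbor rules lack, or pay for the union of the classes over all subsamples.

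Direct comparisons are also known. Blum, Kalai and Langford (1999) showed that cross-validation is at least as accurate as one of its folds, but a fold of the deleted estimate is a single observation. The decoupling inequality of de la Peña (1992) allows arbitrary families of $U$-statistics, with constants that grow with their order. The deleted estimate has order $n$, because every observation helps to determine which ones are closest.

It does not seem to have been asked whether locality permits a much stronger comparison. Is $\Delta$ bounded by a fixed multiple of $\Delta_m^H$, with $m$ proportional to $n$, however rich the family and however unrelated its distances? Apart from a term of order $1/m$ it is, and the largest admissible $m$ is of order $n/k$.

## 2. Results.

For bounded nonnegative random variables write $U\preceq U'$ if $E\Phi(U)\le E\Phi(U')$ for every nondecreasing convex $\Phi$ on $[0,\infty)$. Families are taken to be countable so that suprema are measurable.

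**THEOREM 2.1.** *There is an absolute constant $C$ such that, for every distribution of $(X,\theta)$, every countable family $G$ of $k$-local rules, and every integer $m$ with $1\le m\le n/(8k)$,*
$$\Delta\preceq C\,(\Delta_m^H+1/m).\tag{2.1}$$
*The rules in $G$ need not use the same distance.*

We begin with an identity that requires no locality. A *$t$-sample* of a finite set contains each element independently with probability $t$. Such samples are always drawn independently of the data. For $A\subset[n]$ define the polynomial
$$p_g(t;w,A)=\sum_{I\subset A}t^{|I|}(1-t)^{|A|-|I|}\,\ell_g(w,A\setminus I).$$
For $0\le t\le1$ this is the mean loss after a $t$-sample of $A$ has been deleted. Evaluation at negative $t$ undoes deletion, a device related to the extrapolation of Good and Toulmin (1956) and to the corrections of Bax, Weng and Tian. Put $\tilde L_n=n^{-1}\sum_iL_{[n]\setminus\{i\}}$.

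**THEOREM 2.2.** *Let $g$ be any rule defined for all sample sizes, let $s>0$ and let $q=s/(1+s)$. If $T$ is a $q$-sample of $[n]$ and $A=[n]\setminus T$, then*
$$\hat L_n(g)-\tilde L_n(g)=\frac1{qn}\,E\Big\{\sum_{i\in T}\Big(p_g(-s;W_i,A)-\int p_g(-s;w,A)\,\mu(dw)\Big)\Bigm|D_n\Big\}.$$

PROOF. Fix the data. Given $i\in T$, the set $A$ is $[n]\setminus\{i\}$ with a $q$-sample deleted. Deleting a further $t$-sample gives total deletion probability $q+(1-q)t$. Hence, for $0\le t\le 1$,
$$E\{p_g(t;w,A)\mid i\in T\}=p_g\big(q+(1-q)t;\,w,\,[n]\setminus\{i\}\big).$$
Both sides are polynomials, so equality also holds at $t=-s$, where the right side is $\ell_g(w,[n]\setminus\{i\})$. Take $w=W_i$, subtract the integral over $w$, multiply by $P\{i\in T\}=q$, and sum over $i$. ∎

Three properties of $\preceq$ will be used.

(a) If $U$ is at most a conditional expectation of $U'$, then $U\preceq U'$.

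(b) If $U_a\preceq c_aY$ for finitely many $a$, then $\sum U_a\preceq(\sum c_a)Y$.

(c) Let the $\sigma_i$ be independent fair signs, let $\mathcal V$ be a bounded set of vectors, and let $\psi$ be odd with Lipschitz constant $\lambda$. Then
$$\sup_{v\in\mathcal V}\Big|\sum\sigma_i\psi(v_i)\Big|\preceq\lambda\sup_{v\in\mathcal V}\Big|\sum\sigma_iv_i\Big|.$$

The first two follow from Jensen's inequality. The third is the one-sided contraction principle (Ledoux and Talagrand (1991), proof of Theorem 4.12) applied to $\mathcal V\cup-\mathcal V$. Because $\psi$ is odd, no factor 2 is lost.

Now fix $T$ and its complement $A$. Call a zero-one function $\ell$ on the subsets of $A$ *local* if, for some ordering of $A$, $\ell(S)$ depends only on the first $k$ elements of $S$ (all of $S$ if it has fewer). Let $\mathcal F$ be the finite set of differences of two local functions, whose orderings may differ. If the $W_i'$ are further independent copies of $W$, then
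$$f_{g,i}(S)=\ell_g(W_i,S)-\ell_g(W_i',S),\qquad S\subset A,\ i\in T,$$
defines a member of $\mathcal F$. For any real function $\Lambda$ on $\mathcal F$, and signs independent of everything else, put
$$N(\Lambda)=\sup_g\Big|\sum_{i\in T}\sigma_i\Lambda(f_{g,i})\Big|.$$
Two such functions are
$$\delta_S(f)=f(S),\qquad P_t=\sum_{I\subset A}t^{|I|}(1-t)^{|A|-|I|}\delta_{A\setminus I}.$$
Exchanging $W_i$ and $W_i'$ changes the sign of $f_{g,i}$ for all $g$ at once. For $\delta_S$ and $P_t$ the signs may therefore be omitted without changing the law of $N$.

Let $R_T$ be the supremum over $g$ of the absolute value of the sum in Theorem 2.2. By (a) and (b),
$$R_T\preceq N(P_{-s}),\qquad N(\delta_S)\preceq2\sup_g\Big|\sum_{i\in T}\big(\ell_g(W_i,S)-L_S(g)\big)\Big|.\tag{2.2}$$
As Rogers and Wagner observed, $|\tilde L_n-L_n|\le k/n$, since at most $k$ single deletions affect the decision at any point. Thus, with $\pi(T)$ the probability that a $q$-sample equals $T$,
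$$\Delta\le\frac1{qn}\sum_T\pi(T)R_T+\frac kn.\tag{2.3}$$
It remains to compare $P_{-s}$ with the $\delta_S$. The triangle inequality is of no help here, since the coefficients of $P_{-s}$ have absolute sum $(1+2s)^{|A|}$.

As a first application take $k=1$, which covers the nearest neighbor rule under any family of distances. For $f\in\mathcal F$ and $|t|<1$,
$$P_t(f)=(1-t)\sum_{j\ge0}c_jt^j,\qquad c_j\in\{-1,0,1\}.$$
Suppose two such sequences first differ in place $j$, by $d\in\{1,2\}$. Their values of $P_{1/7}$ differ by at least $\frac67 7^{-j}(d-\frac13)$, and their values of $P_{-1/7}$ by at most $\frac87 7^{-j}(d+\frac13)$. It follows that $P_{-1/7}=\psi\circ P_{1/7}$ for an odd $\psi$ with Lipschitz constant $8/3$.

Take $s=1/7$, so that $q=1/8$, and combine (a), (c), (2.2) and (2.3). The result is
$$\Delta\preceq\frac{16}3\sup_g\Big|\frac8n\sum_{i\in T}\big(\ell_g(W_i,S)-L_S(g)\big)\Big|+\frac1n.\tag{2.4}$$
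Here each index independently joins the test set $T$ with probability $1/8$, the training set $S$ with probability $3/4$, and neither otherwise.

For general $k$ we recover the coefficients of $P_t=\sum_jh_jt^j$ separately. Let $K=(256e)^2$.

**LEMMA 2.3.** *Let $\|\cdot\|$ be a seminorm on the real functions on $\mathcal F$ such that $\|\psi\circ\Lambda\|\le\lambda\|\Lambda\|$ whenever $\psi$ is odd with Lipschitz constant $\lambda$. Let $0<\tau\le1/(32k)$. Suppose that $E\|\delta_{A\setminus I}\|\le\omega$ whenever $I$ is a $t$-sample of $A$ with $0\le t\le\tau$. Then*
$$\|h_j\|\le3\,(K/\tau)^j\,\omega,\qquad j\ge0.$$

Eskenazis and Ivanisvili (2020) apply Markov's polynomial inequality in the noise parameter to vector-valued functions on the cube. Gopalan et al. (2016) recover Boolean functions of low sensitivity by rounding noisy averages. We use both ideas. Markov's inequality alone would cost the square of the degree, so we first lower the degree by repeated halving and remove the error of each halving by rounding.

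PROOF. Since $h_0=\delta_A$, we may fix $j\ge1$. For $B\subset A$ let
$$P_t^B=\sum_{I\subset B}t^{|I|}(1-t)^{|B|-|I|}\delta_{A\setminus I}.$$
Its coefficient of $t^j$ is
$$h^B(f)=\sum_{J\subset B,\ |J|=j}\ \sum_{I\subset J}(-1)^{j-|I|}f(A\setminus I).\tag{2.5}$$
Thus $h^A=h_j$, every $h^B$ is integer valued, and
$$Eh^{B'}=\beta^jh^B\quad\text{if $B'$ is a $\beta$-sample of $B$}.\tag{2.6}$$

Let $\kappa(B,f)$ be the least size of a set $R\subset B$ such that $f(A\setminus I)$, for $I\subset B$, depends only on $I\cap R$. If $\kappa(B,f)\le jx$, then $P_t^B(f)$ has degree at most $jx$ and
$$|h^B(f)|\le2^j\binom{jx}j\le(2ex)^j.\tag{2.7}$$
For a local function, the inner sum in (2.5) has modulus at most $2^{j-1}$. It vanishes unless $J$ lies among the first $k+j-1$ elements of the ordering, because deleting a later element has no effect when at most $j-1$ others are deleted. So for all $B$ and all $f\in\mathcal F$,
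$$|h^B(f)|\le2^j\binom{k+j-1}j\le2^{k+2j}.\tag{2.8}$$

Truncation to an interval $[-c,c]$ does not increase the seminorm. For $0<\varepsilon<\frac12$, let $\psi_\varepsilon$ equal $a$ on $[a-\varepsilon,a+\varepsilon]$ for each integer $a$, and be linear between these intervals. It is odd with Lipschitz constant $(1-2\varepsilon)^{-1}$.

For $i\ge0$ set
$$x_i=2^{i+8},\qquad\beta_i=\tfrac12(1-x_i^{-1/4}),\qquad\varepsilon_i=16e\,x_i\exp(-\sqrt{x_i}).$$
Then $\beta_i\ge3/8$, $\varepsilon_0<0.002$, $\varepsilon_{i+1}<\varepsilon_i/2$ and $\sum x_i^{-1/4}<1.6$. Using $1-z\ge e^{-1.2z}$ on $[0,\frac14]$, we get
$$\prod_i(1-2\varepsilon_i)>0.99,\qquad\prod_i(2\beta_i)>1/8.$$
Let $r\ge0$ be the least integer with $2^rj\ge k$. Then $2^r<2k$, so
$$b:=\tfrac12\beta_0\cdots\beta_{r-1}\ge1/(32k)\ge\tau.$$

For every $B\subset A$ and $i\ge 0$ we construct a function $\Lambda_i^B$ on $\mathcal F$ such that
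$$|\Lambda_i^B|\le(2ex_i)^j,\qquad\Lambda_i^B(f)=h^B(f)\ \text{ whenever }\ \kappa(B,f)\le jx_i.\tag{2.9}$$

*The case $i=0$.* By V. A. Markov's inequality (see Rivlin (1990)), a polynomial of degree at most $D$ that is bounded by 1 on $[0,1]$ has $j$th coefficient of modulus at most $(2D)^{2j}/(2j)!$. For $D=256j$ this is at most $K^j$. By scaling and the Hahn–Banach theorem, there is a signed measure $\nu$ on $[0,\tau/b]\subset[0,1]$, of total variation at most $(Kb/\tau)^j$, that integrates every polynomial of degree at most $256j$ to its $j$th coefficient.

Let $\Lambda_0^B$ be $\int P_t^B\,\nu(dt)$ truncated at $\pm(2ex_0)^j$. Then (2.9) follows from (2.7). Moreover,
$$\|\Lambda_0^B\|\le\int\omega_B(t)\,|\nu|(dt),\tag{2.10}$$
where $\omega_B(t)=E\|\delta_{A\setminus I}\|$ with $I$ a $t$-sample of $B$.

*From $i$ to $i+1$.* Let $B'$ be a $\beta_i$-sample of $B$, and suppose $\kappa(B,f)\le2jx_i$. Then $\kappa(B',f)$ is stochastically at most a binomial $(2jx_i,\beta_i)$ variable, whose mean is $jx_i-jx_i^{3/4}$. By Hoeffding's inequality,
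$$P\{\kappa(B',f)>jx_i\}\le\exp(-j\sqrt{x_i}).$$
Hence (2.6), (2.7) and (2.9) give
$$\big|\beta_i^{-j}E\Lambda_i^{B'}(f)-h^B(f)\big|\le(8/3)^j\big[(2ex_i)^j+(4ex_i)^j\big]\exp(-j\sqrt{x_i})\le\varepsilon_i^{\,j}\le\varepsilon_i.$$
Define $\Lambda_{i+1}^B$ to be $\psi_{\varepsilon_i}\circ(\beta_i^{-j}E\Lambda_i^{B'})$, truncated at $\pm(2ex_{i+1})^j$. Since $h^B(f)$ is an integer, (2.9) holds for $i+1$. Also
$$\|\Lambda_{i+1}^B\|\le(1-2\varepsilon_i)^{-1}\beta_i^{-j}\,E\|\Lambda_i^{B'}\|.\tag{2.11}$$

*Recovery of $h_j$.* Put $y=2^rj\ge\max(k,j)$, so that $jx_r=256y$. Let $B$ be a $\frac12$-sample of $A$, and take any $f\in\mathcal F$. We have $\kappa(B,f)\le256y$ if $|A|\le256y$. The same is true if, in each of the two orderings belonging to $f$, the first $128y$ elements include $k$ that are outside $B$. Hoeffding's inequality therefore gives
$$P\{\kappa(B,f)>jx_r\}\le2e^{-16y}.$$
Let $\bar\Lambda^B$ be $\Lambda_r^B$ truncated at $\pm8^y$. By (2.6), (2.8) and (2.9),
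$$\big|2^jE\bar\Lambda^B(f)-h_j(f)\big|\le2^y\cdot2\cdot8^y\cdot2e^{-16y}<\tfrac14.$$
Thus $h_j=\psi_{1/4}\circ(2^jE\bar\Lambda^B)$ on all of $\mathcal F$, and $\|h_j\|\le2^{j+1}E\|\Lambda_r^B\|$.

Now apply (2.11) $r$ times and then (2.10). The successive samples compose to a $b$-sample of $A$, and a $t$-sample of that is a $bt$-sample of $A$. Since $bt\le\tau$ on the support of $\nu$,
$$\|h_j\|\le\frac2{0.99}\,b^{-j}\int\omega_A(bt)\,|\nu|(dt)\le3(K/\tau)^j\omega.\qquad∎$$

PROOF OF THEOREM 2.1. Put
$$Y=m\Delta_m^H+1,\qquad\tau=\frac m{4n},\qquad s=\frac\tau{2K},\qquad q=\frac s{1+s}.$$
Then $\tau\le1/(32k)$. Fix $T$, and let $\|\Lambda\|$ be the least $c\ge0$ for which $N(\Lambda)\preceq cY$. It is finite because $Y\ge1$. By (b) it is a seminorm, and by (c) it has the property required in Lemma 2.3. We bound $\|\delta_S\|$, for $S\subset A$, according to the size of $S$.

If $|S|=n-m$, then (a) allows the last sum in (2.2) to be extended from $T$ to all $m$ indices outside $S$, since the added terms have conditional mean zero. The resulting supremum has the law of $m\Delta_m^H$. Hence $\|\delta_S\|\le2$.

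If $|S|>n-m$, let $S'$ be a uniformly chosen subset of $S$ of size $n-m$. Each element is omitted with probability at most $m/n$, so for every $f\in\mathcal F$,
$$|Ef(S')-f(S)|\le2km/n\le\tfrac14.$$
Thus $\delta_S=\psi_{1/4}\circ E\delta_{S'}$, and $\|\delta_S\|\le4$.

If $|S|<n-m$, we use $N(\delta_S)\le|T|$, which gives $\|\delta_S\|\le|T|$.

Let $I$ be a $\tau$-sample of $A$ and put $Q=|T|+|I|$. The size of a $t$-sample increases stochastically with $t$, so Lemma 2.3 applies with
$$\omega=\omega_T:=4+|T|\,P\{Q>m\mid T\}.$$
It yields
$$\|P_{-s}\|\le\sum_js^j\|h_j\|\le6\omega_T,$$
and so $R_T\preceq6\omega_TY$ by (2.2).

When $T$ is a $q$-sample, $Q$ is binomial with mean at most $2\tau n=m/2$. On $\{Q>m\}$ we have $(Q-EQ)^2\ge Q^2/4\ge mQ/4$. Therefore
$$\sum_T\pi(T)\omega_T\le4+E(Q;\,Q>m)\le4+4\operatorname{Var}(Q)/m\le6.$$
By (2.3) and (b), $\Delta\preceq(36/(qn)+k/n)Y$. Since $qn\ge m/(16K)$ and $k/n\le1/m$, this proves (2.1) with $C=576K+1$. ∎

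Let $\hat g$ be the first rule, in an enumeration of $G$, that minimizes $\hat L_n$. Its error exceeds $\inf_gL_n(g)$ by at most $2\Delta$. This gives a guarantee relative to the best rule built from *all* of the data.

**COROLLARY 1.** *Under the assumptions of Theorem 2.1,*
$$L_n(\hat g)-\inf_{g\in G}L_n(g)\preceq2C(\Delta_m^H+1/m).$$

**COROLLARY 2.** *Let $G$ be a countable family of $k$-local rules. Suppose that, for each value of the data and each $S$, the class of sets $\{w:\ell_g(w,S)=1\}$, $g\in G$, has Vapnik–Chervonenkis dimension at most $V$, where $V\ge1$. Then, for an absolute constant $C'$ and all $x>0$,*
$$P\Big\{\Delta>C'\sqrt{k(V+x)/n}\Big\}\le e^{-x}.$$

PROOF. If $n<8k$ the claim holds with $C'=3$. Otherwise take $m=\lfloor n/(8k)\rfloor\ge n/(16k)$. Given the first $n-m$ triples, $\Delta_m^H$ has mean at most $c\sqrt{V/m}$ for an absolute $c$, and it changes by at most $1/m$ when one test triple is changed. Hence
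$$E\exp(\lambda\Delta_m^H)\le\exp\big(\lambda c\sqrt{V/m}+\lambda^2/(8m)\big),\qquad\lambda>0$$
(Boucheron, Lugosi and Massart (2013), Chapters 6 and 13). Apply (2.1) with exponential $\Phi$ and use Chernoff's bound. ∎

## 3. Remarks.

The order in Corollary 2 and the range of $m$ in Theorem 2.1 are both best possible. Let $V$ be an integer with $1\le V\le n/k$, and choose a multiple $D$ of $V$ in $[2n/k,3n/k]$. Let $X$ be uniform on $D$ points of the line, divided into $V$ equal groups. Let $\theta=\pm1$ be a fair sign independent of $X$.

For $\eta\in\{-1,1\}^V$ define a rule as follows. At a point of group $v$ carrying fewer than $k$ observations, it decides $\eta_v$ times the product of their states. At any other point of group $v$ it decides $\eta_v$. These $2^V$ rules are $k$-local, satisfy the hypothesis of Corollary 2, and have $L_n=\frac12$.

Suppose the point $a$ carries $n_a$ observations. Let $\xi_a$ be $n_a$ times the product of their states if $n_a\le k$, and the sum of their states otherwise. Then
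$$\Delta=\frac1{2n}\sum_v\Big|\sum_{a\in v}\xi_a\Big|.$$
Given $X_1,\dots,X_n$, the $\xi_a$ are independent and symmetric. The number of other observations at the point $X_1$ has mean at most $k/2$, so it is less than $k$ with probability at least $\frac12$. Hence $\sum_aE|\xi_a|\ge n/2$. Khintchine's inequality with constant $2^{-1/2}$ (Szarek (1976)), followed by Schwarz's inequality, gives
$$E\Delta\ge\frac1{2n}\Big(\frac V{2D}\Big)^{1/2}\sum_aE|\xi_a|\ge\frac1{10}\Big(\frac{kV}n\Big)^{1/2}.$$
For $V=1$ we also have $E\Delta_m^H\le1/(2\sqrt m)$. So (2.1), with any constant $C$, can hold for all families only if $m\le225C^2n/k$. This example concerns the class of all $k$-local rules, and voting rules may allow a better dependence on $k$.

The hypothesis of Corollary 2 involves one data sequence at a time. Beyond locality, it places no restriction on how the rules depend on the data. For example, it holds with $V=d+1$ for every countable family of two-state $k$-local rules on $\mathbb R^d$ whose decision regions are always half-spaces, whatever distances and decision functions they use. Theorem 2.1 needs no finite dimension at all. Any moment or exponential moment bound for $\Delta^H_m$, including one that exploits the particular distribution, passes to $\Delta$.

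The proofs use only that $\ell_g$ is a zero-one function of $w$ and its $k$ closest triples. One may therefore let $\theta$ be real, let $\hat\theta$ be a $k$-local regression estimate, and take the events $\{|\theta-\hat\theta|>z\}$ for rational $z$. These are nested, so $V=1$. With probability at least $1-e^{-x}$, the empirical distribution function of the deleted absolute residuals is then uniformly within $C'(k(1+x)/n)^{1/2}$ of the conditional distribution function of a future absolute residual.

Two limitations remain. The proof gives only $C<3\times10^8$, so for general $k$ the theorem determines orders of magnitude and does not supply usable confidence intervals. The factor $16/3$ in (2.4) suggests that the true constant is much smaller. Also, the rounding steps depend on the loss being integer valued. We do not know whether (2.1) holds for all bounded real losses.
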